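# A pass lower bound for $(1+\varepsilon)$-approximating the $k$-center problem in $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ points in $\mathbb{R}^d$, the $k$-center problem asks for $k$ balls of smallest common radius that cover them. If their guesses are run side by side, the algorithms of Bădoiu and Clarkson [3] and of Kim and Schwarzwald [11] find a $(1+\varepsilon)$-approximation in $O(k/\varepsilon)$ passes over the points, with memory independent of $n$.

We show that this number of passes is optimal for all $k\ge2$ and $\varepsilon\le1/2000$. For $n\ge(k/\varepsilon)^5$ and a small constant $c$, every randomized algorithm with $p\le ck/\varepsilon$ passes needs $\Omega(n/p^3)$ bits in the worst case, even in dimension $O(\varepsilon^{-2}\log n)$. We also determine what is gained by allowing $K\ge k$ balls. For fixed $k\ge2$, with $p\ge3$ passes and memory $n^{o(1)}d^{O(1)}$, the best achievable $\varepsilon$ is of order $1/(pK\log(1+\min\{p,K\}))$. The lower bounds are unconditional.

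## 1 Introduction

For a set $P$ of $n$ points in $\mathbb{R}^d$, let $r_k(P)$ be the smallest radius for which $k$ balls with arbitrary centers cover $P$. Finding such balls is the *$k$-center problem*. Bădoiu et al. [4] gave a $(1+\varepsilon)$-approximation for arbitrary $d$ using core-sets, which Bădoiu and Clarkson [3] improved. Kim and Schwarzwald [11], building on Kim and Ahn [10], replaced the core-sets by gradient steps. Their algorithm finds an uncovered point, guesses its cluster, and moves the center of that cluster towards it. Each center moves $O(1/\varepsilon)$ times. The guesses can be tried in parallel, but the $O(k/\varepsilon)$ scans of $P$ have to be made one after another.

For a single ball, fewer scans suffice. Accelerated descent on a smoothed maximum [13] needs $1/\sqrt\varepsilon$ of them up to logarithmic factors, and still faster methods are known [2, 5]. It is natural to ask whether such a speed-up extends to $k\ge2$. The published lower bounds that we know for this high-dimensional problem concern a single pass. Agarwal and Sharathkumar [1] showed that one pass with small memory cannot beat the ratio $(1+\sqrt2)/2$ for one ball, and Giliberti et al. [7] recently proved that the exact threshold is $2/\sqrt e$. The blurred ball cover of [1] also shows that one pass achieves radius $(1+\varepsilon)r_1(P)$ if many balls are allowed.

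We prove that for $k\ge2$ the number of passes of Kim and Schwarzwald can be improved by at most a constant factor. We then determine how passes trade against additional balls. For $K\ge k$, call a number $R$ a *$(K,\varepsilon)$-approximation* if
$$r_K(P)\le R\le(1+\varepsilon)\,r_k(P).$$
For $K=k+z$ with $z=O(k)$ and small $\varepsilon$, an algorithm with small memory needs $\Theta(k/((z+1)\varepsilon))$ passes, and gradient steps attain this. For fixed $k$ and large $K$, a different algorithm gains a logarithmic factor, and no algorithm gains more.

A $p$-pass algorithm reads the same sequence of $n$ points $p$ times. The order is worst-case and points may repeat. Our lower bounds count bits of memory. They hold for randomized algorithms with unlimited computation that output only $R$, with success probability $2/3$, on coordinates of $O(\log n)$ bits. An algorithm that outputs only centers yields $R$ after one more pass. Our upper bounds are deterministic, count real-RAM words, and also return the balls. Everything they keep is determined by stored input points and discrete guesses.

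Both lower bounds reduce from pointer problems in communication complexity [14, 15, 16]. Encoding a disjunction by a point that either of two balls may cover goes back to Megiddo [12]. A tree with an orthogonal direction for each edge is used in the one-pass lower bound of [7]. Our main new tools are Lemmas 2.3 and 3.2.

## 2 A lower bound for the Euclidean $k$-center problem

This section treats $k$ balls, or slightly more, and proves the following theorem.

▶ **Theorem 2.1.** *There is an absolute constant $c>0$ such that the following holds for all integers $k\ge2$, $z\ge0$, $p\ge1$ and all $0<\varepsilon\le1$.*

*(a) Suppose that $\varepsilon\le1/2000$, $z+1\le k/2$, $n\ge(k/\varepsilon)^5$ and $p(z+1)\le ck/\varepsilon$. Then computing a $(k+z,\varepsilon)$-approximation in $p$ passes requires $\Omega(n/((z+1)p^3))$ bits, even for $d=O(\varepsilon^{-2}\log n)$.*

*(b) A $(k+z,\varepsilon)$-approximation can be computed in at most $3+7k/((z+1)\varepsilon)$ passes with $k^{O(k/\varepsilon)}d$ words.*

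We write $|x|$ for the Euclidean norm and $[N]$ for $\{1,\dots,N\}$. Logarithms are to base 2.

In *pointer chasing*, Alice holds a map $\pi_A:[N]\to[N]$ and Bob holds a map $\pi_B:[N]\to[N]$. Let $\pi_t$ be $\pi_A$ for odd $t$ and $\pi_B$ for even $t$, and put $i_0=1$ and $i_t=\pi_t(i_{t-1})$. Improving on Nisan and Wigderson [14], Yehudayoff [16] showed that a randomized protocol with fewer than $L$ messages that finds the parity of $i_L$ with probability $2/3$ communicates $\Omega(N/L)-O(L\log N)$ bits.

We represent a pointer by a point on the boundary of one ball and just outside a second ball. If the first center is displaced in the direction that belongs to the pointer's source, it loses the point. The second center then has to move in the direction that belongs to the target. It cannot share this work with the first, so errors do not accumulate along the chain. Each displacement has length $\Theta(\varepsilon)$, and a center can afford $\Theta(1/\varepsilon)$ orthogonal ones.

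The next lemma lets us build our instances in any dimension.

▶ **Lemma 2.2.** *Let $U$ be a finite Euclidean point set, $r>0$ and $0<\varepsilon\le1$. There is a map $\varphi:U\to\mathbb{R}^d$ with $d=O(\varepsilon^{-2}\log|U|)$ such that, for $P\subseteq U$, any $(K,\varepsilon)$-approximation for $\varphi(P)$ distinguishes $r_k(P)\le r$ from $r_K(P)\ge(1+2\varepsilon)r$. All coordinates are multiples of $\varepsilon r/(10\sqrt d)$.*

**Proof.** The Johnson–Lindenstrauss lemma [9] gives a map into this dimension that multiplies every distance in $U$ by a factor in $[1,1+\varepsilon/4]$. The standard dual formula for the minimum enclosing ball is
$$r_1(S)^2=\max_w\tfrac12\sum_{q,q'\in S}w_qw_{q'}|q-q'|^2,$$
where $w$ ranges over probability vectors. Hence $r_1$ of every subset changes by a factor in the same interval. Minimizing over partitions gives the same for $r_k$ and $r_K$. Rounding the coordinates moves each point by at most $\varepsilon r/20$. Thus $R\le(1+1.6\varepsilon)r$ in the first case and $R\ge(1+1.95\varepsilon)r$ in the second. ◀

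We now construct the point set. Put
$$\lambda=5\varepsilon\le\tfrac1{400},\qquad m=\Big\lfloor\frac1{400\lambda}\Big\rfloor,\qquad \xi=\tfrac45-5\lambda,\qquad \tau=\sqrt{\frac{1-\xi^2}2},\qquad b=\frac{8\lambda}\tau .$$
Then $0.4\le\tau\le0.5$, so $b\le20\lambda$ and $mb^2\le\lambda$.

Assume $L+1\le m(k-1)$. Let $J(0),\dots,J(L)$ be the beginning of the sequence $1,2,\dots,k,k-1,\dots,1,2,\dots$. Consecutive terms differ by one, and no value occurs more than $m$ times.

Take orthonormal vectors $a,v_0,v_1$ and $e_{t,i}$ for $0\le t\le L$ and $i\in[N]$. For $j\in[k]$ let $o_j=\frac85ja$ and $v_j=v_{j\bmod2}$. The set $P$ consists of the following points.

- For each $j\in[k]$, the *anchors* $o_j\pm v_j$ and the *pins* $o_j\pm\frac35a+\frac45v_j$.
- For each $t\in[L]$ and $i\in[N]$, writing $A=J(t-1)$ and $B=J(t)$, the pins $o_A-e_{t,i}$ and $o_B+e_{t-1,i}$, and the *link*
$$q_{t,i}=o_A+\xi(B-A)a+\tau\,(e_{t,\pi_t(i)}-e_{t-1,i}).$$
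- The *start point* $o_{J(0)}+\sqrt{1+2b}\;e_{0,1}$, and the pins $o_{J(L)}-e_{L,i}$ for all odd $i$.

An anchor, pin or start point *belongs* to the index $j$ of the point $o_j$ in its definition. Only the links depend on the players' inputs. They satisfy
$$|q_{t,i}-o_A|^2=1,\qquad|q_{t,i}-o_B|^2=1+16\lambda. \tag{1}$$

▶ **Lemma 2.3.** *If $i_L$ is even, then $r_k(P)^2\le1+\lambda$. If $i_L$ is odd, then $r_k(P)^2>1+2\lambda$.*

**Proof.** Let $i_L$ be even. We use the centers $o_j+x_j$ with $x_j=b\sum_{t:J(t)=j}e_{t,i_t}$. Since $|x_j|^2\le\lambda$, it suffices to find for each $q\in P$ an index $j$ with
$$|q-o_j|^2-2\langle q-o_j,x_j\rangle\le1 .$$
For an anchor or pin belonging to $j$, the vector $q-o_j$ has length one and is orthogonal to $x_j$. The same holds for a link $q_{t,i}$ with $i\ne i_{t-1}$ and $j=A$. For $i=i_{t-1}$ we take $j=B$. The inner product is then $\tau b=8\lambda$, and (1) applies. For the start point the left side is $1+2b-2b\sqrt{1+2b}\le1$.

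Now suppose that $k$ balls of squared radius $1+2\lambda$ cover $P$. Anchors belonging to different indices are more than $2.1$ apart, so they cannot share a ball. We can therefore number the balls so that ball $j$ contains both anchors of $j$. Write its center as $o_j+y_j$. Averaging the squared distances to the two anchors gives $|y_j|^2\le2\lambda$, so ball $j$ lies within distance $1.08$ of $o_j$.

A pin or start point belonging to $j$ has distance more than $1.2$ from every other $o_{j'}$, and so lies in ball $j$. Likewise, a link lies in ball $A$ or ball $B$. Every point $q$ of ball $j$ satisfies
$$\langle q-o_j,y_j\rangle\ge\tfrac12\big(|q-o_j|^2-1\big)-\lambda. \tag{2}$$
For the anchors this gives $|\langle v_j,y_j\rangle|\le\lambda$. For the pins it then gives
$$|\langle a,y_j\rangle|\le3\lambda,\qquad\langle e_{t,i},y_{J(t-1)}\rangle\le\lambda,\qquad\langle e_{t-1,i},y_{J(t)}\rangle\ge-\lambda. \tag{3}$$

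We show by induction that
$$\tau\,\langle e_{t,i_t},y_{J(t)}\rangle\ge4\lambda\qquad\text{for }0\le t\le L. \tag{4}$$
For $t=0$, applying (2) to the start point bounds the left side from below by $\tau(b-\lambda)/\sqrt{1+2b}\ge7.5\lambda/1.05$.

For $t\ge1$ consider the link $q=q_{t,i_{t-1}}$. By (3) and the induction hypothesis,
$$\langle q-o_A,y_A\rangle\le2.4\lambda+0.5\lambda-4\lambda<-\lambda .$$
So $q$ is not in ball $A$ and must be in ball $B$. Now (1), (2) and (3) give
$$7\lambda\le\langle q-o_B,y_B\rangle\le2.5\lambda+\tau\langle e_{t,i_t},y_B\rangle+0.5\lambda,$$
which is (4).

If $i_L$ is odd, then (2) for the pin $o_{J(L)}-e_{L,i_L}$ gives $\langle e_{L,i_L},y_{J(L)}\rangle\le\lambda$, contradicting (4). ◀

We can now prove Theorem 2.1(a) for $z=0$. Let $L=2p+1$. As $m\ge1/(4000\varepsilon)$, the assumption $L+1\le m(k-1)$ holds if $c$ is small. Let $N$ be the largest even integer not exceeding $n/(8L)$. The construction has at most $4k+4LN\le n$ points, and we repeat an anchor to obtain exactly $n$.

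We have $(1+2\lambda)/(1+\lambda)\ge(1+2\varepsilon)^2$. Apply Lemma 2.2 with $r=\sqrt{1+\lambda}$ to the $O(n^2)$ points that can occur for any input. The stream lists the fixed points, then the links with odd $t$, and then those with even $t$.

Alice and Bob simulate a $p$-pass algorithm with $s$ bits by exchanging its memory. After $2p<L$ messages both know the parity of $i_L$. Since $N\ge(k/\varepsilon)^4$, we have $L\le3cN^{1/4}$, so the term $L\log N$ is negligible for small $c$. Hence $2ps=\Omega(N/L)$ and $s=\Omega(n/p^3)$.

### 2.1 Extension to $k+z$ balls

Let $k'=\lfloor k/(z+1)\rfloor\ge2$. We take $z+1$ translates of the instance for $k'$ centers, together with $k-(z+1)k'$ single points, all at mutual distance at least 10. The condition $L+1\le m(k'-1)$ holds for small $c$, because $k'-1\ge k/(4(z+1))$.

If $i_L$ is even, then $k$ balls of squared radius $1+\lambda$ suffice. If $i_L$ is odd, each translate needs at least $k'+1$ balls of squared radius $1+2\lambda$, so the whole set needs at least $k+z+1$.

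Let $N$ be the largest even integer not exceeding $n/(8(z+1)L)$. Since $(z+1)L\le3ck/\varepsilon$, the estimates above remain valid and give $s=\Omega(n/((z+1)p^3))$. This proves Theorem 2.1(a).

### 2.2 A matching algorithm

We apply the gradient steps of [11] while the points are being read. Here and below, to *guess* means to follow all possibilities side by side. Branches that exceed the update bound proved for correct guesses are discarded. A last pass computes the covering radius of every candidate solution and selects the best.

The first pass runs the doubling algorithm of Charikar et al. [6]. It stores $O(k)$ points and finds a set $Q\subseteq P$ with $|Q|\le k$ and a number $\rho\le8r_k(P)$ such that all of $P$ lies within distance $\rho$ of $Q$. If $\rho=0$ we are done. Otherwise, for a given $\eta$, we guess the optimal radius among $O(1/\eta)$ values and rescale so that
$$r_k(P)\le1\le(1+\eta)\,r_k(P). \tag{5}$$
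Fix centers $c_1,\dots,c_k$ of unit balls that cover $P$, each containing a point of $P$.

Let $\eta=\varepsilon/3$ and start without any centers. While the current point $q$ is farther than $1+\eta$ from all existing centers, we guess an index $j$ with $|q-c_j|\le1$ and make an update. If $m_j$ does not exist yet, we set $m_j=q$ and $\beta_j=0$. Otherwise we set
$$\alpha=\frac{1-\beta_j^2}2,\qquad m_j\leftarrow m_j+\alpha(q-m_j),\qquad\beta_j\leftarrow\frac{1+\beta_j^2}2 .$$

We recall why few updates occur. The identity
$$|m_j+\alpha(q-m_j)-c_j|^2=(1-\alpha)|m_j-c_j|^2+\alpha|q-c_j|^2-\alpha(1-\alpha)|q-m_j|^2$$
shows that $|m_j-c_j|^2\le1-\beta_j^2(1+\eta)^2$ is maintained. Hence $1/(1-\beta_j)\le1+1/\eta$. This quantity starts at 1 and grows by $1/(1+\beta_j)\ge1/2$ with each move. So there are at most $k(1+2/\eta)\le7k/\varepsilon$ updates in total.

We run this process for $\lfloor7k/((z+1)\varepsilon)\rfloor+1$ passes. One of them contains at most $z$ updates. At most $k+z$ centers occur during that pass, and they cover $P$ with radius $1+\eta\le(1+\varepsilon)r_k(P)$. There are $k^{O(k/\varepsilon)}$ branches, which completes the proof of Theorem 2.1.

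## 3 A lower bound for covers with many balls

The translates of Section 2.1 cannot handle more than $k/2$ additional balls. To describe the general case, put
$$\Lambda(p,x)=p\,x\log(1+\min\{p,x\}).$$

▶ **Theorem 3.1.** *There are an absolute constant $c>0$, constants $C_k$ and a function $f$ such that the following holds for all integers $K\ge k\ge2$, $p\ge1$ and all $0<\varepsilon\le1$.*

*(a) If $\Lambda(p,K/k)\le c/\varepsilon$, then computing a $(K,\varepsilon)$-approximation in $p$ passes requires $\Omega(n^\varepsilon)$ bits as $n\to\infty$, even for $d=O(\log n)$. The hidden constants depend on $k$, $K$ and $\varepsilon$.*

*(b) If $\Lambda(p,K/k)\ge C_k/\varepsilon$, then $p+2$ passes and $f(k,\varepsilon)\,d$ words suffice.*

We begin with (a) for $k=2$. All points will be unit vectors. In one case, two centers $\pm a$ cover them with radius slightly less than one. In the other, for any $K$ centers there is a point that is almost orthogonal to all of them. The following lemma provides that point.

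Let $M$ be the power of two with $16K\le M<32K$, and put
$$\mu=\min\{p,K\},\qquad h=(p+1)M,\qquad E=9+4\log\mu .$$
Let $g_s=e_1+\dots+e_s\in\mathbb{R}^h$, where the $e_i$ are the standard basis vectors. For $0\le l<M$ let $S_l=\{tM+l:t\in[p]\}$.

▶ **Lemma 3.2.** *For every subspace $Y\subseteq\mathbb{R}^h$ of dimension at most $K$ there are an index $l$ and a vector $u\perp Y$ with $|u|^2\le E$ and $|\langle u,g_s\rangle|=1$ for all $s\in S_l$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto $Y^\perp$. Let $B_l$ be the $h\times p$ matrix with columns $g_{tM+l}$, and let $G_l=B_l^T\Pi B_l$. Denote by $n_l(w)$ the number of eigenvalues of $G_l$ that are at most $w/4$, counted with multiplicity.

*Few eigenvalues are small.* We claim that for every power of two $w$ with $1\le w\le M/2$,
$$\sum_{l=0}^{M-1}n_l(w)\le4Kw. \tag{6}$$
Restrict $l$ to one residue class modulo $2w$. The elements of the corresponding sets $S_l$ are at least $M$ and at least $2w$ apart. Pad all vectors with $M$ zeros, and define for each such element $s$
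$$\phi_s=\frac1w\Big(\sum_{i=s-w+1}^se_i-\sum_{i=s+1}^{s+w}e_i\Big).$$
These vectors have disjoint supports and squared length $2/w$. For two such elements, $\langle g_s,\phi_{s'}\rangle$ is 1 if $s=s'$ and 0 otherwise.

For each $l$ in the class, choose orthonormal eigenvectors for the eigenvalues counted by $n_l(w)$. To each chosen eigenvector $x$ associate $b=B_lx$ and $\psi=\sum_tx_t\phi_{tM+l}$. Number all resulting pairs $(b_1,\psi_1),\dots,(b_\nu,\psi_\nu)$. The $\psi_i$ are orthogonal with squared length $2/w$, the matrix $(\langle b_i,\psi_j\rangle)$ is the identity, and $|\Pi b_i|^2\le w/4$.

Consider $Z=(\langle\Pi b_i,\psi_j\rangle)$. As $b_i-\Pi b_i\in Y$, the matrix $I-Z$ has rank at most $K$. So $Z$ is the identity on a subspace of dimension at least $\nu-K$, and its squared Frobenius norm is at least $\nu-K$. By Bessel's inequality, each row of $Z$ has squared length at most $1/2$. Hence $\nu\le2K$, and summing over the $2w$ classes proves (6).

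*Choice of $l$.* Let $W$ be the smallest power of two with $W\ge\mu$, and put $X_l=\sum_{w=2,4,\dots,W}n_l(w)/w$. For uniformly random $l$, inequality (6) gives $\mathbb{E}\,n_l(w)\le w/4$. By Markov's inequality, $n_l(1)>0$ has probability at most $1/4$, and $X_l>\frac12\log W$ has probability at most $1/2$. Fix an $l$ for which neither happens, and write $B=B_l$ and $G=G_l$.

All eigenvalues of $G$ exceed $1/4$. Each of them either exceeds $W/4$ or lies in $(w/8,w/4]$ for some $w\in\{2,4,\dots,W\}$. The $\mu$ largest eigenvalues of $G^{-1}$ therefore sum to at most
$$4\mu/W+8X_l\le8+4\log\mu=E-1 .$$
Let $\Gamma=B^TB\succeq G$ and
$$T=G^{-1}-\Gamma^{-1}=G^{-1}(\Gamma-G)\Gamma^{-1}.$$
Then $0\preceq T\preceq G^{-1}$, and $T$ has rank at most $\mu$. Thus $\operatorname{tr}T\le E-1$.

*Choice of signs.* The Hobby–Rice theorem [8] states that any $K$ integrable functions on an interval are simultaneously orthogonal to some $\pm1$-valued function with at most $K$ sign changes. Apply it to a basis of the range of $T$, viewing vectors of $\mathbb{R}^p$ as step functions on $[0,p]$.

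Let $\sigma_t$ be the value of the resulting function at a uniformly random point of $(t-1,t)$, chosen independently for each $t\in[p]$. The vector $\sigma$ always has at most $K$ sign changes, and $T\,\mathbb{E}\sigma=0$. By independence,
$$\mathbb{E}\,\sigma^TT\sigma=\sum_tT_{tt}\operatorname{Var}\sigma_t\le E-1 .$$
Fix an outcome with $\sigma^TT\sigma\le E-1$.

The number $\sigma^T\Gamma^{-1}\sigma$ is the smallest squared length of a vector $x$ with $B^Tx=\sigma$. Choosing the partial sums of $x$ to interpolate linearly between 0 and the prescribed values bounds it by $(1+4K)/M<1$. Hence $u=\Pi BG^{-1}\sigma$ satisfies $u\perp Y$, $B^Tu=\sigma$ and $|u|^2=\sigma^TG^{-1}\sigma\le E$. ◀

We reduce from *tree pointer jumping*. In a complete $N$-ary tree of depth $D$, every inner vertex points to one of its children and every leaf carries a bit. The pointers lead from the root to a leaf $\omega^*$. There are players $0,\dots,D$. Player $i<D$ sees everything except the pointers leaving depth $i$, and player $D$ sees everything except the bits. They speak once each, in this order, and player $D$ announces the bit of $\omega^*$. Viola and Wigderson [15] proved that, for fixed $D$, a randomized protocol with success probability $2/3$ communicates $\Omega(N)$ bits.

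We take $D=pM$. Our space has $M+K+1$ common coordinates and one further coordinate for each non-root vertex. For each leaf $\omega$ we define a linear isometry $\iota_\omega$ from $\mathbb{R}^h\times\mathbb{R}^{K+1}$ into this space. It sends $e_1,\dots,e_M$ and the basis of $\mathbb{R}^{K+1}$ to the common coordinates, in the same way for all leaves. For $i\in[D]$, it sends $e_{M+i}$ to the coordinate of the vertex at depth $i$ on the path to $\omega$.

Let $\Sigma_l$ be the set of unit vectors $(u,v)\in\mathbb{R}^h\times\mathbb{R}^{K+1}$ with $|\langle u,g_s\rangle|\ge E^{-1/2}$ for all $s\in S_l$. Fix a finite set $\mathcal N_l\subseteq\Sigma_l$ that contains a point within distance $\varepsilon$ of every point of $\Sigma_l$.

Call a leaf *$l$-plausible* if its path follows the pointers at every depth that is not congruent to $l$ modulo $M$. The stream $P$ consists of blocks $0,\dots,M-1$, in this order. Block $l$ contains $\iota_\omega(\mathcal N_l)$ for every $l$-plausible leaf $\omega$ with bit 1. We pad each block to a fixed length $O(N^D)$ with copies of the first common basis vector.

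▶ **Lemma 3.3.** *If the bit of $\omega^*$ is 0, then $r_2(P)^2\le1-1/(hE)$. If it is 1, then $r_K(P)\ge1-\varepsilon$.*

**Proof.** Let the bit be 0, and put $a=\iota_{\omega^*}(g_h,0)/(h\sqrt E)$. A point $q=\iota_\omega(u,v)$ of block $l$ comes from an $l$-plausible leaf $\omega\ne\omega^*$. The last common vertex of the two paths has a depth $i<D$ with $i\equiv l\pmod M$. Hence $M+i\in S_l$ and
$$|\langle q,a\rangle|=\frac{|\langle u,g_{M+i}\rangle|}{h\sqrt E}\ge\frac1{hE}.$$
The padding point satisfies the same bound. Since $|q|=1$ and $|a|^2=1/(hE)$, one of the centers $\pm a$ has squared distance at most $1-1/(hE)$ from $q$.

Let the bit be 1, and consider any $K$ centers. Write their images under the transpose of $\iota_{\omega^*}$ as $(y_j,y_j')$. Lemma 3.2, applied to the span of the $y_j$, gives $l$ and $u$. Choose $v\in\mathbb{R}^{K+1}$ orthogonal to all $y_j'$ with $|v|^2=1-|u|^2/E$.

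Then $(u/\sqrt E,v)\in\Sigma_l$. Its image under $\iota_{\omega^*}$ is a unit vector orthogonal to every center, and so has distance at least one from each. As $\omega^*$ is $l$-plausible, block $l$ contains a point within distance $\varepsilon$ of this image. ◀

We have $hE\le832\,\Lambda(p,K)$. Also $\Lambda(p,3x)\le9\Lambda(p,x)$, so for small $c$ the hypothesis of (a) gives $hE\le1/(6\varepsilon)$. The two cases then satisfy $r_2(P)\le1-3\varepsilon$ and $r_K(P)\ge(1+2\varepsilon)(1-3\varepsilon)$, respectively. Lemma 2.2, applied to the $O(N^D)$ points that can occur, reduces the dimension to $O(\log N)$.

Block $l$ does not depend on any pointer leaving a depth congruent to $l$. Player $i<D$ can therefore simulate block $i\bmod M$ of pass $\lfloor i/M\rfloor+1$ and announce the memory contents. Player $D$ then learns the answer. The memory must thus have $\Omega(N)=\Omega(n^{1/D})$ bits, and $1/D\ge\varepsilon$. This proves (a) for $k=2$.

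### 3.1 Extension to the $k$-center problem for $k>2$

Let $K'=\lfloor K/\lfloor k/2\rfloor\rfloor\le3K/k$. We build the instance above for $K'$ in place of $K$, which is possible because $\Lambda(p,K')\le9c/\varepsilon$. We use $\lfloor k/2\rfloor$ translates at mutual distance at least 10, and block $l$ contains block $l$ of every translate.

If the bit of $\omega^*$ is 0, then $k$ balls of radius $1-3\varepsilon$ suffice. If it is 1, a cover by $K$ balls of radius less than $1-\varepsilon$ would use at most $K'$ of them on some translate, contradicting Lemma 3.3. The same simulation now proves Theorem 3.1(a).

### 3.2 An algorithm that gains the logarithm

The algorithm of Section 2.2 takes all its balls from one pass. We now combine centers from different passes and arrange that their movements are orthogonal. A point missed by all chosen balls would then need large components in too many orthogonal directions.

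Let $\eta=\varepsilon/9$, and obtain $Q$, the scaling (5) and $c_1,\dots,c_k$ as in Section 2.2. For an affine subspace $A\supseteq Q$, let $m_j(A)$ be the projection of $c_j$ onto $A$, and let $\delta_j(A)=|c_j-m_j(A)|$. The point
$$\hat c_j(A)=(m_j(A),\delta_j(A))\in A\times\mathbb{R}$$
lies within distance 9 of $Q\times\{0\}$. It can therefore be guessed to within distance $\eta$ from a set whose size depends only on $k$, $\eta$ and $\dim A$.

**Algorithm 1** ProjectionCover (one branch)

```
A ← affine hull of Q
guess ĉ_1(A), …, ĉ_k(A) to within η
for t = 1 to p do
    for each point q of the stream do
        if (q,0) is farther than 1+2η from all current guesses then
            A ← affine hull of A and q
            guess ĉ_1(A), …, ĉ_k(A) to within η
drop the last coordinate of every guess made so far
report every set of at most K of these points as a candidate
```

Consider the branch with correct guesses, and suppose that $q$ enlarges $A$ to $A'$. Choose $j$ with $|q-c_j|\le1$, and write $m=m_j(A)$ and $m'=m_j(A')$. Since $|q-m|^2+\delta_j(A)^2>1+2\eta$, we get
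$$\langle q-m,m'-m\rangle=\langle q-m,c_j-m\rangle>\eta .$$
As $|q-m|\le10$, the value $\delta_j^2\le81$ drops by $|m'-m|^2>\eta^2/100$. There are thus $O(k/\eta^2)$ updates, which gives the memory bound.

Immediately after a point $q$ has been processed, the current subspace satisfies
$$|q-m_j(A)|^2+\delta_j(A)^2\le1+7\eta\quad\text{for some }j. \tag{7}$$
Without an update this follows from $(1+3\eta)^2\le1+7\eta$. After an update we have $q\in A$, so the left side equals $|q-c_j|^2$.

We measure progress by
$$\chi(A)=256\sum_{j=1}^k\frac1{\eta+\delta_j(A)^2},$$
which never decreases and is at most $256k/\eta$.

▶ **Lemma 3.4.** *Let $Q\subseteq A\subseteq A'$. Suppose that $q$ satisfies (7) for $A'$, but $|q-m_j(A)|^2>1+8\eta$ for all $j$. Then $\chi(A')>\chi(A)$ and*
$$\operatorname{dist}(q,A)^2-\operatorname{dist}(q,A')^2>\frac{64}{\chi(A')-\chi(A)} .$$

**Proof.** Take $j$ from (7). Let $m,m'$ be the projections of $c_j$ and $\bar q,\bar q'$ those of $q$ onto $A,A'$. Put $\gamma=\eta+\delta_j(A)^2$ and $\gamma'=\eta+\delta_j(A')^2$. The vector $m'-m$ is parallel to $A'$ and orthogonal to $A$, and $|m'-m|^2=\gamma-\gamma'$. Hence
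$$2\langle\bar q'-\bar q,m'-m\rangle=2\langle q-m,m'-m\rangle=|q-m|^2+\delta_j(A)^2-|q-m'|^2-\delta_j(A')^2>\gamma .$$
In particular $\gamma>\gamma'$. By the Cauchy–Schwarz inequality,
$$|\bar q'-\bar q|^2>\frac{\gamma^2}{4(\gamma-\gamma')}\ge\frac1{4(1/\gamma'-1/\gamma)}\ge\frac{64}{\chi(A')-\chi(A)} .$$
The left side equals $\operatorname{dist}(q,A)^2-\operatorname{dist}(q,A')^2$. ◀

It remains to select the moments from which we take centers.

▶ **Lemma 3.5.** *Let $w\ge1$ be an integer, and let $\chi_1,\dots,\chi_{w^3}:[n]\to\mathbb{R}$ be nondecreasing functions, each increasing by at most $V$. One can mark $O(V/\log(1+w)+w^2)$ pairs $(t,x)$ such that $\sum_t1/\Delta_t(x)\ge1$ for all $x\in[n]$. Here*
$$\Delta_t(x)=\min\{\chi_t(x)-\chi_t(x'):x'\le x,\ (t,x')\text{ is marked}\},$$
*with $\min\emptyset=\infty$ and $1/0=\infty$.*

**Proof.** Let $H=\sum_{i=1}^w1/i$ and $\ell=H/8$. Let $\bar\chi(x)$ be the average of $\chi_t(x)-\chi_t(1)$ over $t$, and put $F=\lfloor\bar\chi(n)/\ell\rfloor+1$. For $0\le s<F$, *segment* $s$ consists of the positions $x$ with $s\ell\le\bar\chi(x)<(s+1)\ell$. Let $x_s$ be the first position with $\bar\chi(x_s)\ge s\ell$. We mark $(t_s,x_s)$, where the $t_s\in[w^3]$ are uniform and independent.

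Consider a nonempty segment $s\ge w$ with last position $y$. For $i\in[w]$ and $t=t_{s-i+1}$, the nonnegative number $\chi_t(y)-\chi_t(x_{s-i+1})$ has expectation at most $i\ell$. Let $Z_i$ indicate that it is at most $2i\ell$. The $Z_i$ are independent with means at least $1/2$. So $Z=\sum_iZ_i/i$ has mean at least $H/2$ and variance less than $1/2$.

By Chebyshev's inequality, $Z<H/4$ has probability at most $8/H^2$. Two of the $w$ indices $t_{s-i+1}$ coincide with probability at most $1/w$. If neither happens, every position $x$ of the segment satisfies $\sum_t1/\Delta_t(x)\ge Z/(2\ell)\ge1$.

We repair every other nonempty segment, including those with $s<w$. Some $\chi_t$ increases by less than $\ell$ on it, so at most $\ell+1\le2H$ further marks ensure $\Delta_t\le1$ throughout the segment. Since $1\le H\le w$, the expected number of marks is at most
$$F+2H\big(w+F(8/H^2+1/w)\big)=O(F+w^2).$$
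Finally, $F\le8V/H+1$. ◀

Let $A_{t,x}$ be the subspace after position $x$ of pass $t$ has been processed, and let $\chi_t(x)=\chi(A_{t,x})$. In at least $\lceil p/2\rceil$ passes this function increases by at most $V=512k/(\eta p)$. We apply Lemma 3.5 to $w^3$ of these passes, where
$$w=\big\lfloor\min\{\lceil p/2\rceil,K\}^{1/3}\big\rfloor .$$
For each mark $(t,x)$ we select the $k$ centers $m_j(A_{t,x})$.

Suppose that the point $q$ at position $x$ has squared distance more than $1+8\eta$ from all selected centers. In each pass $t$ with finite $\Delta_t(x)$, Lemma 3.4 shows that $\operatorname{dist}(q,A)^2$ drops by more than $64/\Delta_t(x)$. The total drop then exceeds 64. This is impossible, because $q$ lies within distance 8 of $Q$.

The guesses for the selected centers therefore cover $P$ with radius
$$\sqrt{1+8\eta}+\eta\le1+5\eta\le(1+\varepsilon)\,r_k(P).$$
Their number is
$$O\Big(\frac{k^2}{\varepsilon p\log(1+\min\{p,K\})}+kK^{2/3}\Big).$$
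Under the hypothesis of (b), with $C_k$ large, this is at most $K$ whenever $K$ exceeds a suitable constant times $k^3$. For smaller $K$, a large enough $C_k$ forces $p\ge1+7k/\varepsilon$, and Theorem 2.1(b) with $z=0$ applies. This completes the proof of Theorem 3.1.

## 4 Conclusion

For $k\ge2$ and small $\varepsilon$, the $O(k/\varepsilon)$ passes of the Kim–Schwarzwald algorithm are necessary in high dimensions, unless the memory is linear in $n$ up to a factor polynomial in $k/\varepsilon$. Their gradient steps remain optimal when $O(k)$ additional balls are allowed. For every fixed $k\ge2$, Theorem 3.1 gives the whole trade-off between passes, balls and accuracy, up to constant factors and two additional passes.

If $k$ and $K/k$ both grow, a factor of at most $O(\log(1+K/k))$ remains between Theorems 2.1(b) and 3.1(a). We have not optimized the constants, and we do not know the best memory exponent in Theorem 3.1(a).
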